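\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Blind Observables of IQP Born Machines That See Every Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adaptive algorithms build an instantaneous quantum polynomial (IQP) Born machine by ranking candidate gates by their loss gradient.
Recent work identifies the candidates whose gradient always vanishes and proposes a seed that has none, one-qubit gates plus the Chow-Liu tree.
Here we ask whether a seed that sees every gate also sees every error of the model, and we show that it need not.
For almost all angles of every tree seed, we determine all observables that none of the $2^n-1$ gates changes to first order.
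They are spanned by even products of differences between leaves with a common neighbor, and the same holds for every connected graph without four-cycles.
A nonconstant one exists exactly when the tree contains two disjoint pairs of such leaves, and the dimension of their space grows exponentially with the number of pairs.
All gradients can then vanish although the target is another IQP distribution, or although the Kullback-Leibler divergence grows linearly with the number of pairs.
A perfect matching removes the effect with about half the two-qubit gates of a tree, and we bound its gradients from below by the divergence that remains.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Born machine models a distribution over bitstrings by the measurement outcomes of a parameterized quantum circuit \cite{liu2018}.
Instantaneous quantum polynomial (IQP) circuits, whose gates commute, are a common choice \cite{coyle2020}.
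Their outputs are believed to be hard to sample classically \cite{bremner2011}, and yet their angles can be trained on a classical computer \cite{recio2025}.

On $n$ qubits there are $2^n-1$ possible gates, and a practical circuit holds few of them.
Adaptive algorithms of the ADAPT family start from a seed circuit and repeatedly add the candidates with the largest loss gradient \cite{grimsley2019,li2023}.
In their usual form, they stop once all gradients are small.

W\"olckert et al.~\cite{woelckert2026} show that the seed can make the gradient of a candidate vanish for all angles and all data.
They call such a candidate blind and characterize it exactly.
The seed of one-qubit gates is blind to every gate on an even number of qubits.
Their remedy is to add the edges of the Chow-Liu (CL) tree of the data, after which every candidate is visible.

Visibility concerns one gate at a time, whereas the search needs a statement about all gates together.
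If the model is wrong, some gradient should say so.
Visible gates can fail this test, because their effects on the distribution can be linearly dependent.
Then there is an observable that no gate changes to first order, and an error in this observable leaves no trace in any gradient.
We call such an observable blind, and we call a seed complete if only the constants are blind.

In this work, we determine the blind observables of all tree seeds and of a larger class of graphs.
They come from cherries, which are pairs of leaves with a common neighbor.
One cherry is harmless, but two disjoint cherries produce a blind observable on four bits, however far apart they are.
We prove that products of this kind span all blind observables, which gives the rank of the Jacobian of all $2^n-1$ gates in closed form.
The CL seed can therefore stall at a wrong distribution although it sees every gate.
A perfect matching is complete, and no complete seed of one-qubit gates plus edges has fewer edges.

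Section~\ref{sec:prelims} fixes the notation for circuits, seeds and losses, and Sec.~\ref{sec:related} discusses earlier results.
Section~\ref{sec:theory} classifies the blind observables.
Section~\ref{sec:search} draws the consequences for tree seeds and matching seeds, and Sec.~\ref{sec:conclusion} states what remains open.
The appendices hold the proofs and two examples.

\section{Preliminaries}\label{sec:prelims}

\subsection{Circuits and seeds}\label{sec:iqp}

For $g\in\mathbb{F}_2^n$ we write $X^g=\prod_iX_i^{g_i}$, and we define $Z^g$ and $z^g$ for $z\in\{\pm1\}^n$ in the same way.
An active set $\mathcal{G}\subseteq\mathbb{F}_2^n\setminus\{0\}$ with angles $\theta$ prepares the IQP state
\begin{equation}\label{eq:state}
    |\psi\rangle=\exp\Bigl(\mathrm{i}\sum_{g\in\mathcal{G}}\theta_gX^g\Bigr)|0\rangle^{\otimes n}
\end{equation}
with Born distribution $p(x)=|\langle x|\psi\rangle|^2$.
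An observable is a real function $d$ on bitstrings, which we identify with a diagonal operator, and $\langle d\rangle$ is its mean under $p$.
For every nonzero $s$, the symbol $\partial_s$ denotes the derivative with respect to the angle of the gate $X^s$, taken at zero if $s\notin\mathcal{G}$.
The pool Jacobian $J$ is the matrix with the $2^n-1$ columns $\partial_sp$.

The seed of a graph $\Gamma$ on the qubits consists of all gates $X_i$ with angles $\theta_i$ and the gates $X_iX_j$ with angles $\theta_{ij}$ on the edges.
For the CL seed, $\Gamma$ is the spanning tree that maximizes the total mutual information of its edges under the data \cite{chow1968,woelckert2026}.
A leaf is a vertex of degree one, and a cherry is a pair of leaves with the same neighbor.

The entries of $J$ are trigonometric polynomials in $\theta$.
Its rank therefore takes its largest value outside a set of measure zero, and this generic rank cannot decrease when $\mathcal{G}$ grows.
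For a graph seed, $p$ has full support for almost all $\theta$, since it does so for suitable one-qubit angles when all $\theta_{ij}$ vanish.

\subsection{Loss functions}\label{sec:loss}

We compare $p$ with a target $q$ by the Kullback-Leibler (KL) divergence $D_{\mathrm{KL}}(q\|p)$ with the natural logarithm, or by the squared maximum mean discrepancy (MMD)
\begin{equation}\label{eq:mmd}
    \sum_{a\in\mathbb{F}_2^n}\Lambda(a)\bigl(\langle Z^a\rangle_q-\langle Z^a\rangle_p\bigr)^2
\end{equation}
with positive weights $\Lambda(a)$, as given by a Gaussian kernel \cite{rudolph2024}.
For either loss $L$, the score of a gate is
\begin{equation}\label{eq:score}
    \partial_sL=-\sum_xr(x)\,\partial_sp(x),\qquad r=R\,(q-p).
\end{equation}
The matrix $R$ is $\operatorname{diag}(1/p)$ for the KL divergence and has the entries $2\sum_a\Lambda(a)(-1)^{a\cdot(x\oplus x')}$ for the MMD.
It is positive definite in both cases, and we call $r$ the residual.

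\section{Related work}\label{sec:related}

The closest result is the visibility theorem of W\"olckert et al.~\cite{woelckert2026}, which identifies the columns of $J$ that vanish for all angles.
Shen et al.~\cite{shen2026} and Lerch et al.~\cite{lerch2026} estimate the variance of gradients and losses of IQP Born machines.
These works do not determine the linear relations among the columns, which are the subject here.

False convergence is known from adaptive eigensolvers.
Stadelmann et al.~\cite{stadelmann2025} study ranges of iterations in which all pool gradients are small, and Majland et al.~\cite{majland2024} connect stalled runs numerically to the rank of a Jacobian.
Tang et al.~\cite{tang2021} call a pool complete if its commutators can rotate any real state into any other.
Our gates commute, so completeness has to come from the state that the seed prepares.
The corank that we compute is an analog for states of the defect of a unitary matrix \cite{tadej2008}.

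The proofs borrow the leaf removal of Karp and Sipser~\cite{karp1981}, an identity of Hellmann-Feynman type, and the description of harmonic multilinear polynomials by Frankl and Graham as proved by Filmus~\cite{filmus2016}.
For four leaves at one vertex, our smallest blind observable is the linearization of a tetrad, the classical constraint of models with one hidden factor \cite{drton2007}.
The tetrad constrains the seed itself, and the new point is that no further gate can change it to first order.

\section{Blind observables}\label{sec:theory}

\subsection{Criterion}\label{sec:criterion}

\begin{definition}[Completeness]\label{def:blind}
    An observable $d$ is blind at $\theta$ if $\partial_s\langle d\rangle=0$ for every nonzero $s\in\mathbb{F}_2^n$.
    The blind observables form a space $K_\theta$ that contains the constants.
    The corank $b$ of an active set is the value of $\dim K_\theta-1$ for almost all $\theta$, and the set is complete if $b=0$.
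\end{definition}

The space $K_\theta$ is the left kernel of $J$, so the generic rank of $J$ is $2^n-1-b$.
A blind candidate is a zero column, hence a complete set sees every candidate.
By Eq.~\eqref{eq:score}, all scores vanish exactly when the residual is blind.
For a complete set and almost all angles, this happens only for $q=p$, because a constant residual gives $(q-p)^{\mathsf T}R(q-p)=0$.

All amplitudes of $|\psi\rangle$ in the $X$ basis have the same modulus.
Every observable therefore defines a unique complex function $F_d$ on $\{\pm1\}^n$ by
\begin{equation}\label{eq:F}
    d\,|\psi\rangle=F_d(X)|\psi\rangle.
\end{equation}
Commuting $Z^a$ through the circuit gives
\begin{equation}\label{eq:FZ}
    F_{Z^a}(z)=\exp\Bigl(-2\mathrm{i}\sum_{g\in\mathcal{G},\,a\cdot g=1}\theta_gz^g\Bigr),
\end{equation}
whose real part is the quantity that classical training averages over $z$ \cite{recio2025}.

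\begin{lemma}[Criterion]\label{lem:criterion}
    An observable $d$ is blind if and only if $F_d$ is real.
    In this case, the Fourier coefficients of $F_d$ at the nonzero frequencies form a null vector of $J$.
\end{lemma}

Appendix~\ref{app:derivation} gives the derivation.
A blind observable thus comes with a combination of gates that leaves the distribution unchanged to first order.

\subsection{Cherries}\label{sec:cherries}

For a leaf $i$ with neighbor $v$, we shift and scale $Z_i$ to
\begin{equation}\label{eq:y}
    y_i=\frac{\cos2\theta_i\cos2\theta_{iv}-Z_i}{\sigma_i},\qquad\sigma_i=\sin2\theta_i\sin2\theta_{iv}.
\end{equation}
Equation~\eqref{eq:FZ} gives
\begin{equation}\label{eq:Fy}
    F_{y_i}=z_v+\mathrm{i}A_i,\qquad A_i=z_i(\cot2\theta_{iv}+z_v\cot2\theta_i).
\end{equation}
The real part is the same for all leaves at $v$, so it cancels in the difference over a cherry.
No gate touches two of these leaves, and hence the functions $F$ multiply.
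For two disjoint cherries $\{1,2\}$ and $\{3,4\}$, the observable
\begin{equation}\label{eq:four}
    d=(y_1-y_2)(y_3-y_4)
\end{equation}
has the real function $F_d=-(A_1-A_2)(A_3-A_4)$ and is blind.
It involves only correlations of at most two bits.
An isolated qubit behaves like a cherry, because the function $F$ of $Z_i-\cos2\theta_i$ is imaginary as well.

We call $y_i-y_j$ for a cherry and $Z_i-\cos2\theta_i$ for an isolated qubit a factor.
Let $N_\theta$ be the span of all products of an even number of factors on pairwise disjoint qubits, including the empty product.
If $\Gamma$ has $m$ isolated vertices and the vertex $v$ is adjacent to $k_v$ leaves, we put
\begin{equation}\label{eq:P}
    P(t)=(1+t)^m\prod_v\sum_{0\leq j\leq k_v/2}\left[\binom{k_v}{j}-\binom{k_v}{j-1}\right]t^j.
\end{equation}

\begin{theorem}[Blind observables]\label{thm:main}
    For the seed of any graph $\Gamma$ and almost all $\theta$, we have $N_\theta\subseteq K_\theta$.
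    Let $\Gamma$ be a forest, a connected graph without cycles of length four, or a graph with a matching that misses at most one vertex.
    Then $K_\theta=N_\theta$ for almost all $\theta$, and
    \begin{equation}\label{eq:corank}
        b=\frac{P(1)+P(-1)}{2}-1.
    \end{equation}
\end{theorem}

Appendices~\ref{app:leaf} to~\ref{app:proof-main} give the proof.
Its main step shows that a blind observable does not depend on any bit that is adjacent to a leaf.
Removing such bits one after the other confines the observable to an independent set of qubits, where blindness becomes a symmetry of a polynomial.
The hypothesis on $\Gamma$ cannot be dropped (see Example~\ref{ex:bipartite}).

For the seed of one-qubit gates, $P(t)=(1+t)^n$ and $b=2^{n-1}-1$.
This is the number of gates of even order, so the blind candidates of Ref.~\cite{woelckert2026} account for the whole corank.
A tree seed has no blind candidate, and its corank is entirely a collective effect.
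It is zero for a path and two for a star with four leaves.
If $c$ vertices of a graph carry a cherry, then $b\geq2^{c-1}-1$.

Cherries are common.
In a uniformly random labeled tree, $j$ given vertices are leaves at a given vertex with probability $(n-j)^{n-j-2}/n^{n-2}$ by Cayley's formula.
The number of leaves at a vertex therefore tends to a Poisson variable with mean $1/e$, and the expected value of $c$ is about $0.053\,n$ for large $n$.

\subsection{Complete seeds}\label{sec:complete}

We call $\tau=\sum_v\max(k_v-1,0)$ the number of surplus leaves of a graph.

\begin{corollary}[Complete seeds]\label{cor:complete}
    \leavevmode
    \begin{enumerate}
        \item A tree seed is complete if and only if the tree has no two disjoint cherries.
        \item Every active set that contains the one-qubit gates and the edges of a matching of size $\lfloor n/2\rfloor$ is complete.
        No graph seed with fewer edges is complete.
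        \item A tree seed can be made complete by adding $\lfloor\tau/2\rfloor$ edges, and at least $\tau/2-1$ edges are necessary.
    \end{enumerate}
\end{corollary}

Appendix~\ref{app:proof-main} contains the short proof.
The second statement covers the square lattice and the circuit of all one-qubit and two-qubit gates.
It also shows that a matching seed stays complete whichever gates the search adds.
The third statement repairs a CL seed by joining its surplus leaves in pairs.

\section{Consequences for the search}\label{sec:search}

\subsection{Tree seeds}\label{sec:stall}

We say that a target stalls the search at $\theta$ if all $2^n-1$ scores vanish.

\begin{theorem}[Stall]\label{thm:stall}
    Let $\Gamma$ be a tree with two disjoint cherries, and let the loss be the KL divergence or the MMD.
    For almost all $\theta$ the following statements hold.
    \begin{enumerate}
        \item The targets that stall the search at $\theta$ form a polytope of dimension $b\geq1$.
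        \item Every neighborhood of $p$ contains such a target $q\neq p$ that is the Born distribution of an IQP state and for which $\theta$ is a strict local minimum of the loss over the angles of the seed.
    \end{enumerate}
    Moreover, on a nonempty open set of angles, every target close enough to $p$ has $\Gamma$ as its unique CL tree.
\end{theorem}

Appendix~\ref{app:proof-stall} gives the proof.
The seed can thus be the CL seed of the target and be trained to a local minimum, the pool can contain all gates and represent the target exactly, and still no gate receives a score.
Other stalling targets are far from the model.
Their KL divergence grows linearly with the number of vertices that carry a cherry (see Example~\ref{ex:extensive}).

Targets that stall exactly are a set of measure zero.
The scores are affine in $q$, however, so shifting any target parallel to the polytope changes no score.
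A stopping rule with a positive threshold also accepts an open neighborhood of the polytope.

\subsection{Matching seeds}\label{sec:matching}

For the seed of a perfect matching, we can quantify completeness.
Let $\kappa_1,\kappa_2,\kappa_3$ be the values $\cot2\theta_g$ of the three gates on an edge $e$, which we assume to be finite, and put
\begin{equation}\label{eq:T}
    T_e=\begin{pmatrix}0&\kappa_3&\kappa_2\\\kappa_3&0&\kappa_1\\\kappa_2&\kappa_1&0\end{pmatrix}.
\end{equation}
We write its eigenvalues as $\tan\omega_{e,j}$ with $|\omega_{e,j}|<\pi/2$ for $j=1,2,3$, and we set $\omega_{e,0}=0$.
For a nonempty set $B$ of edges of the matching, let
\begin{equation}\label{eq:gamma}
    \gamma_B=\min\Bigl|\sin\sum_{e\in B}\omega_{e,j_e}\Bigr|,
\end{equation}
where the minimum runs over all nonzero $(j_e)\in\{0,1,2,3\}^B$.

\begin{theorem}[Certificate]\label{thm:certificate}
    Let $q_B$ and $p_B$ be the marginals on the qubits of $B$.
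    For the seed of a perfect matching and every target $q$,
    \begin{equation}\label{eq:certificate}
        \sum_s\bigl(\partial_sD_{\mathrm{KL}}(q\|p)\bigr)^2\geq4\gamma_B^2\,D_{\mathrm{KL}}(q_B\|p_B),
    \end{equation}
    where the sum runs over the gates on these qubits.
    The constant $\gamma_B$ is positive for almost all angles.
    If $n\geq4$ and $\cot2\theta_g=1/n$ for all gates of the seed, then $\gamma_B\geq n^{-3}$ for every $B$.
\end{theorem}

Appendix~\ref{app:proof-certificate} gives the proof.
An error in a marginal on $k$ bits thus shows up in the score of a gate on at most $2k$ qubits, with a constant that depends only on the angles of at most $k$ edges.
A pool of bounded order suffices to detect errors of bounded order.
For the whole distribution, the sum has exponentially many terms, and $\gamma_B$ can be exponentially small for general angles.

\section{Conclusion}\label{sec:conclusion}

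A seed can see every gate and still miss errors of the model.
For tree seeds, we find all errors that it misses at almost all angles, and they are generated by pairs of disjoint cherries.
The notion of a blind candidate and the CL seed for IQP circuits are due to W\"olckert et al.~\cite{woelckert2026}, and our contributions are the exact corank, the stalls that it causes and the completeness of matchings.
Whether a tree seed is complete can be read off its leaves before training, and a few edges between surplus leaves repair it.

Our results assume exact gradients and hold outside a set of angles of measure zero, which training may reach.
We have run no numerical experiments and do not claim that the stalls occur on particular datasets or that a matching seed ends at a lower loss.
For graphs with four-cycles and without a large matching, the exact corank remains open.
Future work could test whether the blind observables of every graph seed are supported on an independent set, in which case Lemma~\ref{lem:independent} would describe all of them.

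\appendix

\section{Derivation of the criterion}\label{app:derivation}

For every function $F$ we have $\langle\psi|F(X)|\psi\rangle=\mathbb{E}_zF(z)$ with uniform $z$.
Since $\partial_s|\psi\rangle=\mathrm{i}X^s|\psi\rangle$,
\begin{equation}\label{eq:derivative}
    \partial_s\langle d\rangle=2\operatorname{Re}\langle\psi|d\,\mathrm{i}X^s|\psi\rangle=2\,\mathbb{E}_z\bigl[z^s\operatorname{Im}F_d(z)\bigr].
\end{equation}
The remaining Fourier coefficient of $\operatorname{Im}F_d$ is $\operatorname{Im}\langle d\rangle=0$.
Hence $d$ is blind exactly when $\operatorname{Im}F_d=0$.

If $h=F_d$ is real, the curve $e^{\mathrm{i}th(X)}|\psi\rangle$ has the velocity $\mathrm{i}d|\psi\rangle$ at $t=0$.
The derivative of $p(x)$ along it is $2\operatorname{Re}[\mathrm{i}d(x)p(x)]=0$.
The constant term of $h$ is a global phase, which proves Lemma~\ref{lem:criterion}.

\section{Proofs}\label{app:proofs}

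\subsection{Removing a leaf}\label{app:leaf}

Let $l$ be a leaf with neighbor $v$.
In the $X$ basis of the qubit $v$, the state reads
\begin{equation}\label{eq:split}
    \psi=\frac{1}{\sqrt2}\sum_\pm e^{\pm\mathrm{i}\beta}\,|\pm\rangle\otimes\phi_\pm\otimes\psi_\pm.
\end{equation}
Here $\beta=\theta_v$, the leaf is in the state $\phi_\pm=e^{\mathrm{i}\alpha_\pm X}|0\rangle$ with $\alpha_\pm=\theta_l\pm\theta_{lv}$, and $\psi_\pm$ are IQP states of the other qubits that do not depend on $\alpha_\pm$ and $\beta$.

\begin{lemma}[Leaf removal]\label{lem:leaf}
    Let $\psi_\pm$ be any two IQP states whose Born distributions have full support.
    For almost all $(\alpha_+,\alpha_-,\beta)$, every blind observable of $\psi$ is independent of $x_v$, and for each value of $x_l$ it is the sum of a blind observable of $\psi_+$ and one of $\psi_-$.
\end{lemma}

\begin{proof}
    \emph{Equations.}
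    Write $d=d'+Z_vd''$, where $d'$ and $d''$ do not depend on $x_v$, and let the subscripts $0$ and $1$ denote the value of $x_l$.
    Put $c_\pm=\cos\alpha_\pm$, $s_\pm=\sin\alpha_\pm$ and $\rho=c_+^2-c_-^2$.
    For $\rho\neq0$, we use $t_\pm=s_\pm c_\pm/\rho$ and the new unknowns
    \begin{equation}
        u_\pm=c_\pm^2d'_0+s_\pm^2d'_1,\qquad w_\pm=s_\pm c_\mp d''_0-c_\pm s_\mp d''_1.
    \end{equation}
    This change of unknowns is invertible, as both $2\times2$ blocks have determinant $\rho$.
    The function $w=c_+c_-d''_0+s_+s_-d''_1$ equals $t_-w_--t_+w_+$.
    In the orthonormal bases $\phi_\pm,X\phi_\pm$ of the leaf, we have
    \begin{equation}\label{eq:leaf-action}
    \begin{split}
        d'\phi_\pm&=u_\pm\phi_\pm-\mathrm{i}t_\pm(u_+-u_-)X\phi_\pm,\\
        d''\phi_\mp&=w\,\phi_\pm-\mathrm{i}w_\pm X\phi_\pm.
    \end{split}
    \end{equation}
    Let $\mathcal{R}_\pm$ be the real space of the vectors $h(X)\psi_\pm$ with real $h$.
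    Since $Z_v$ exchanges $|+\rangle$ and $|-\rangle$, Lemma~\ref{lem:criterion} shows that $d$ is blind if and only if, for both signs,
    \begin{align}
        u_\pm\psi_\pm+e^{\mp2\mathrm{i}\beta}(t_-w_--t_+w_+)\psi_\mp&\in\mathcal{R}_\pm,\label{eq:even}\\
        t_\pm(u_+-u_-)\psi_\pm+e^{\mp2\mathrm{i}\beta}w_\pm\psi_\mp&\in\mathrm{i}\mathcal{R}_\pm.\label{eq:odd}
    \end{align}

    For $t_+t_-\neq0$, the solutions with $w_+=w_-=0$ form a space that does not depend on $t_\pm$ and $\beta$.
    They have $d''=0$, and $u_\pm$ is blind for $\psi_\pm$, so they satisfy the claim.
    The rank of $J$ at any one point bounds the generic rank from below.
    It therefore suffices to find one point with $\rho\,t_+t_-\neq0$ at which every solution has $w_\pm=0$.
    Near $(\alpha_+,\alpha_-)=(0,\pi/2)$ we have $\rho\neq0$, and $(t_+,t_-)$ are local coordinates that vanish at this point.

    \emph{Balance.}
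    For fixed $t_\pm$, call $\beta$ regular if $J$ has there its largest rank over all $\beta$.
    All $\beta$ outside a discrete set are regular.
    At a regular $\beta$, every blind $d$ extends to a smooth family of blind observables for nearby $\beta$.
    We differentiate $d\psi=h(X)\psi$ along this family and use $\dot\psi=\mathrm{i}X_v\psi$, which gives
    \begin{equation}
        \dot d\,\psi+\mathrm{i}[d,X_v]\psi=\dot h(X)\psi.
    \end{equation}
    Take the inner product with $d\psi=h(X)\psi$.
    The terms $\langle d\dot d\rangle$ and $\mathbb{E}_z[h\dot h]$ are real, so $\operatorname{Re}\langle\psi|d[d,X_v]|\psi\rangle=0$.
    In $d[d,X_v]=2d'd''Z_vX_v+2(d'')^2X_v$, the first term is anti-Hermitian.
    Hence $\langle\psi|(d'')^2X_v|\psi\rangle=0$, which by Eqs.~\eqref{eq:split} and~\eqref{eq:leaf-action} means
    \begin{equation}\label{eq:balance}
        \|w\psi_+\|^2+\|w_-\psi_+\|^2=\|w\psi_-\|^2+\|w_+\psi_-\|^2.
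    \end{equation}
    Let $\lambda\in(0,1]$ be the smallest Born probability of $\psi_+$ and $\psi_-$, and let $|\cdot|$ be the Euclidean norm of functions on bitstrings.
    Equation~\eqref{eq:balance} gives $\lambda|w_\mp|^2\leq|w|^2+|w_\pm|^2$.
    For $t_+^2+t_-^2\leq\lambda/2$, we also have $|w|^2\leq\frac{\lambda}{2}(|w_+|^2+|w_-|^2)$.
    For both signs, every solution at a regular $\beta$ then satisfies
    \begin{equation}\label{eq:comparable}
        |w_\mp|^2\leq\frac{3}{\lambda}|w_\pm|^2.
    \end{equation}

    \emph{Choice of the point.}
    Fix a small $t_+\neq0$.
    Fix a $\beta$ that is regular for $t_-=0$ and for $t_-=1/k$ with every large integer $k$, which excludes countably many values.
    Let $\mathcal{L}(u_+,u_-,w_+)$ consist of the left sides of both conditions~\eqref{eq:even} and of the upper condition~\eqref{eq:odd}, evaluated at $t_-=0$ and taken modulo the spaces on the right.
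    This is a fixed real linear map between spaces of finite dimension.

    If $\mathcal{L}(u_+,u_-,w_+)=0$, then these three functions together with $w_-=0$ solve all four conditions at $t_-=0$, and Eq.~\eqref{eq:comparable} forces $w_+=0$.
    Hence there is a constant $C$ with $|w_+|\leq C\|\mathcal{L}(u_+,u_-,w_+)\|$ for all arguments.
    For a solution at $t_-=1/k$, the value of $\mathcal{L}$ comes only from the terms $t_-w_-$ in Eq.~\eqref{eq:even}.
    With a constant $C'$ that does not depend on $k$, we obtain
    \begin{equation}
        |w_+|\leq\frac{C'}{k}|w_-|\leq\frac{C'}{k}\sqrt{\frac{3}{\lambda}}\,|w_+|.
    \end{equation}
    For large $k$ this gives $w_+=0$ and then $w_-=0$.
\end{proof}

\subsection{Independent sets}\label{app:independent}

Let $I$ be an independent set of $\Gamma$.
For $i\in I$, put $\alpha_i(z)=\theta_i+\sum_j\theta_{ij}z_j$, where $j$ runs over the neighbors of $i$.
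The functions $c_i=\cos2\alpha_i$ and $s_i=\sin2\alpha_i$ depend only on the coordinates outside $I$.
For $S\subseteq I$, Eq.~\eqref{eq:FZ} reads
\begin{equation}\label{eq:F-independent}
    F_{Z^S}=\prod_{i\in S}(c_i-\mathrm{i}z_is_i).
\end{equation}
Averaging gives $\langle Z^S\rangle=\mathbb{E}_z\prod_{i\in S}c_i$.
The marginal of $p$ on $I$ is therefore the mixture over $z$ of the product distributions in which $Z_i$ has the mean $c_i(z)$.

Let $\mu=\mathbb{E}_zc(z)$, and let $V\subseteq\mathbb{R}^I$ be the span of the vectors $c(z)-\mu$.
It is also spanned by the Fourier coefficients $\hat c(S)$ at the nonempty sets $S$.
The entry $\hat c_i(S)$ is zero unless all elements of $S$ are neighbors of $i$, and in that case
\begin{equation}\label{eq:chat}
    \hat c_i(S)=\cos\Bigl(2\theta_i+\frac{|S|\pi}{2}\Bigr)\prod_{j\in S}\sin2\theta_{ij}\prod_{j\notin S}\cos2\theta_{ij}.
\end{equation}

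\begin{lemma}[Independent sets]\label{lem:independent}
    Let $s_i(z)\neq0$ for all $i\in I$ and all $z$, and let $Q$ be a real multilinear polynomial.
    The observable $Q\bigl((Z_i-\mu_i)_{i\in I}\bigr)$ is blind if and only if $Q$ is even and invariant under translations by $V$.
\end{lemma}

\begin{proof}
    Put $\xi(z)=c(z)-\mu$, and let $Q_S$ be the mixed derivative of $Q$ in the variables of $S$.
    By Eq.~\eqref{eq:F-independent} and Taylor's formula,
    \begin{equation}
        F_d=\sum_{S\subseteq I}(-\mathrm{i})^{|S|}\,Q_S(\xi(z))\prod_{i\in S}z_is_i(z).
    \end{equation}
    For fixed coordinates outside $I$, the monomials $\prod_{i\in S}z_i$ are linearly independent.
    Hence $F_d$ is real exactly when $Q_S(\xi(z))=0$ for all $z$ and all $S$ of odd size.
    This says that $Q$ is invariant under the point reflection at every $\xi(z)$.

    Two such reflections compose to the translation by $2(\xi(z)-\xi(z'))$.
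    A polynomial that is invariant under a translation is invariant under all its real multiples.
    The differences span $V$ because $\xi$ has mean zero, so $Q$ is invariant under $V$.
    Since $\xi(z)\in V$, a polynomial that is invariant under $V$ is invariant under these reflections exactly when it is even.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}}\label{app:proof-main}

We use the following fact \cite[Lemmas~2.1 and~2.3]{filmus2016}.
The multilinear polynomials in $y_1,\dots,y_k$ that are annihilated by $\sum_i\partial/\partial y_i$ are spanned by products of differences $y_i-y_j$ on disjoint pairs.
They have degree at most $k/2$, and for $j\leq k/2$ the homogeneous ones of degree $j$ form a space of dimension $\binom{k}{j}-\binom{k}{j-1}$.
It follows that $\dim N_\theta=(P(1)+P(-1))/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
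    \emph{Inclusion.}
    The isolated vertices and the leaves that lie in cherries form an independent set.
    Every factor has an imaginary function $F$, and by Eq.~\eqref{eq:F-independent} these functions multiply on disjoint qubits.
    An even product is thus blind, so $N_\theta\subseteq K_\theta$.

    For equality, it suffices to find a spanning subgraph $H$ whose corank is at most $\dim N_\theta-1$, because additional edges do not raise the corank.
    We first treat graphs without four-cycles in which no component is a triangle.

    \emph{Choice of the subgraph.}
    Among the maximum matchings of $\Gamma$, choose $M$ such that the set $U$ of unmatched vertices has the largest total degree.
    The set $U$ is independent.
    If $u\in U$ is adjacent to one end of an edge of $M$, then the other end has degree at most $\deg u$, since we could otherwise match $u$ in its place.
    Moreover, the two ends of an edge of $M$ are not adjacent to two different vertices of $U$, one each, because $M$ is maximum.
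    Each edge of $M$ therefore has an end that is adjacent to all vertices of $U$ with a neighbor in this edge.
    We choose such an end and call it the hub, and we call the other end its partner.
    Let $H$ consist of $M$ and all edges between $U$ and the hubs.

    Every partner is a leaf of $H$.
    A vertex $u\in U$ has one neighbor in $H$ for each edge of $M$ in which it has a neighbor in $\Gamma$.
    If its degree were one in $H$ and larger in $\Gamma$, its neighbors would be exactly the two ends of one edge of $M$.
    Both would have degree at most two, and the three vertices would form a triangle component.
    Hence $u$ is a leaf or isolated in $H$ exactly when it is so in $\Gamma$.
    If a leaf of $\Gamma$ is unmatched, its neighbor is a hub whose partner has degree one in $\Gamma$.
    Every cherry of either graph contains an unmatched leaf, so $H$ and $\Gamma$ have the same isolated vertices and the same cherries.

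    \emph{Removal of the hubs.}
    We claim that, for almost all angles, the blind observables of $H$ do not depend on the bits of the hubs.
    We use induction on the number of hubs, where zero hubs leave nothing to prove.
    Take a hub $v$ with partner $l$.
    The states $\psi_\pm$ in Eq.~\eqref{eq:split} belong to the seed of $H$ without $v$ and $l$, with the one-qubit angles $\theta_j\pm\theta_{vj}$ at the neighbors $j$ of $v$.
    For each sign, their angles are the image of $\theta$ under a surjective linear map.
    For almost all $\theta$, both states therefore have full support and satisfy the induction hypothesis.
    Lemma~\ref{lem:leaf} and Fubini's theorem give the claim.

    \emph{Conclusion.}
    The vertices other than the hubs form an independent set $I$ of $H$, so Lemma~\ref{lem:independent} describes every blind observable of $H$ by an even polynomial $Q$ that is invariant under $V$.
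    Let $i\in I$ have two neighbors $v$ and $v'$ in $H$.
    No other vertex is adjacent to both, since there is no four-cycle.
    By Eq.~\eqref{eq:chat}, the vector $\hat c(\{v,v'\})\in V$ is a nonzero multiple of the unit vector at $i$ for almost all angles, so $Q$ does not depend on this variable.

    Only leaves and isolated vertices remain.
    For a leaf, $Z_i-\mu_i=-\sigma_iy_i$, and the translation by $\hat c(\{v\})$ adds one to every $y_i$ at the hub $v$.
    Hence $Q$ is annihilated by the sum of $\partial/\partial y_i$ over the leaves at each hub.
    By the fact above, the observable lies in the space $N_\theta$ of $H$, which has the same dimension as that of $\Gamma$.

    This settles forests and all connected graphs without four-cycles except the triangle.
    Finally, let $\Gamma$ have a matching that misses at most one vertex, as the triangle does.
    This matching is a spanning forest with $P=1$ or $P=1+t$, so its corank is zero.
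    The corank of $\Gamma$ is then zero as well, and $N_\theta=K_\theta$ consists of the constants.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
    The space $N_\theta$ contains a nonconstant observable exactly when two disjoint factors exist, which gives the first statement.
    The second follows from Theorem~\ref{thm:main} and the monotonicity of the corank, together with the fact that fewer than $\lfloor n/2\rfloor$ edges leave two vertices isolated.

    For the third, keep one leaf at every vertex that has leaves, detach the other $\tau$ leaves and join them in pairs.
    The resulting forest has no cherry and at most one isolated vertex, so it is complete.
    It is a subgraph of the tree plus the $\lfloor\tau/2\rfloor$ new edges.
    Conversely, a new edge lowers $\tau$ by at most two, and a graph with $\tau\geq3$ has two disjoint cherries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stall}}\label{app:proof-stall}

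\begin{proof}
    The range of $J$ has codimension $b$ in the space of vectors whose entries sum to zero.
    Let $W$ be its orthogonal complement in this space for the inner product given by $R$.
    By Eq.~\eqref{eq:score}, a target stalls the search exactly when $q-p\in W$.
    Since $p$ has full support, this proves the first statement.

    Let $d$ be the observable of Eq.~\eqref{eq:four} and let $h=F_d$.
    Since $d\psi=h(X)\psi$, the second derivative of the mean of $d$ along $e^{\mathrm{i}th(X)}\psi$ at $t=0$ is
    \begin{equation}\label{eq:second}
        2\langle h\,d\,h\rangle-2\operatorname{Re}\langle h^2d\rangle=2\langle d^3\rangle-2\,\mathbb{E}_z[h^3].
    \end{equation}
    The last term is zero, because $h$ changes its sign when $z_1$ and $z_2$ both do.
    In the component $z$ of the mixture from Appendix~\ref{app:independent}, the variables $y_i$ are independent.
    The two variables of a cherry have equal means, and the third central moment of $y_i$ is $\nu_i=2c_is_i^2/\sigma_i^3$.
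    Hence
    \begin{equation}
        \langle d^3\rangle=\mathbb{E}_z\bigl[(\nu_1-\nu_2)(\nu_3-\nu_4)\bigr].
    \end{equation}
    If $\theta_1=\theta_3=\pi/8$ and the two-qubit angles at the leaves $1$ and $3$ tend to zero, then $\sigma_1^3\sigma_3^3\langle d^3\rangle$ tends to $1/2$.
    The trigonometric polynomial $(\sigma_1\sigma_2\sigma_3\sigma_4)^3\langle d^3\rangle$ is therefore not zero, and $\langle d^3\rangle\neq0$ for almost all $\theta$.

    Let $\Phi(\eta)$ be the Born distribution after we add $\eta\in\mathbb{R}^{2^n-1}$ to the angles of all gates.
    We identify $h$ with its vector of Fourier coefficients, so that $Jh=0$ by Lemma~\ref{lem:criterion}.
    Let $\Pi$ be the projection onto the range of $J$ along $W$.
    On a complement of $\ker J$, the map $\Pi J$ is a bijection onto this range.
    The implicit function theorem gives a curve $\eta(t)=th+O(t^2)$ with $\Pi(\Phi(\eta(t))-p)=0$.
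    The IQP distributions $q_t=\Phi(\eta(t))$ thus stall the search.
    Since $d$ is blind, Eq.~\eqref{eq:second} gives
    \begin{equation}
        \langle d\rangle_{q_t}-\langle d\rangle_p=t^2\langle d^3\rangle_p+O(t^3),
    \end{equation}
    so $q_t\neq p$ for small $t\neq0$.

    Let $J_{\mathcal{G}}$ consist of the columns of the active gates.
    For small angles and $g\in\mathcal{G}$, we have $p(g)=\theta_g^2+O(|\theta|^3)$.
    The corresponding minor of $J_{\mathcal{G}}$ has the leading term $\prod_g2\theta_g$, so $J_{\mathcal{G}}$ is injective for almost all $\theta$.
    At $q=p$, the Hessian of the loss in the angles of the seed is the positive definite matrix $J_{\mathcal{G}}^{\mathsf T}RJ_{\mathcal{G}}$.
    It stays positive definite for $q_t$ with small $t$, which proves the second statement.

    For the last claim, set all one-qubit angles to $\vartheta\in(0,\pi/8)$ and all two-qubit angles to a small $\varphi\neq0$.
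    By Eq.~\eqref{eq:FZ}, the covariance of $Z_i$ and $Z_j$ is $\sin^22\varphi\,(\cos2\varphi)^{\deg i+\deg j-2}$ times $\cos^22\vartheta$ at distance one, times $\sin^22\vartheta$ at distance two, and zero at larger distance.
    As $\varphi\to0$, all means tend to $\cos2\vartheta$, and the mutual information is asymptotic to the squared covariance divided by $2\sin^42\vartheta$.
    Since $\cos2\vartheta>\sin2\vartheta$, every edge of $\Gamma$ has a strictly larger weight than every other pair.
    These strict inequalities persist for nearby angles and targets, and they make $\Gamma$ the unique CL tree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:certificate}}\label{app:proof-certificate}

\begin{proof}
    Consider one edge, and let $\chi_1,\chi_2,\chi_3$ be the monomials $z^g$ of its three gates, with angles $\theta_1,\theta_2,\theta_3$.
    Each of the three operators $Z^a\neq1$ on the edge anticommutes with exactly two of the gates.
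    If these are the first two, Eq.~\eqref{eq:FZ} shows that the observable $(\cos2\theta_1\cos2\theta_2-Z^a)/(\sin2\theta_1\sin2\theta_2)$ has
    \begin{equation}
        F=\chi_3+\mathrm{i}(\kappa_2\chi_1+\kappa_1\chi_2)=\chi_3+\mathrm{i}T_e\chi_3.
    \end{equation}
    The other two cases are analogous.
    For orthonormal eigenvectors $h_1,h_2,h_3$ of $T_e$, there are thus observables $d_j$ with $F_{d_j}=e^{\mathrm{i}\omega_{e,j}}h_j$.
    Together with $d_0=h_0=1$, they are orthonormal under $p$, because $\langle d\,d'\rangle=\mathbb{E}_z[\overline{F_d}F_{d'}]$.
    In particular, $p$ has full support.

    The state is a product over the edges.
    The products $d_{\mathbf j}$ over $B$ therefore form an orthonormal basis under $p_B$, with $F_{d_{\mathbf j}}=e^{\mathrm{i}\omega_{\mathbf j}}h_{\mathbf j}$, where $\omega_{\mathbf j}=\sum_e\omega_{e,j_e}$ and the $h_{\mathbf j}$ are real and orthonormal.
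    Expand $d=q_B/p_B-1=\sum_{\mathbf j\neq0}a_{\mathbf j}d_{\mathbf j}$.
    For a gate on the qubits of $B$, the function $\partial_s\log p$ depends only on these bits, so its score is $-\partial_s\langle d\rangle$ with $d$ held fixed.
    Equation~\eqref{eq:derivative} and Parseval's identity give
    \begin{equation}
        \sum_s\bigl(\partial_s\langle d\rangle\bigr)^2=4\sum_{\mathbf j\neq0}a_{\mathbf j}^2\sin^2\omega_{\mathbf j}\geq4\gamma_B^2\langle d^2\rangle.
    \end{equation}
    Since $\log u\leq u-1$, we have $\langle d^2\rangle\geq D_{\mathrm{KL}}(q_B\|p_B)$, which proves Eq.~\eqref{eq:certificate}.
    If $\gamma_B=0$, then some nonconstant $d_{\mathbf j}$ is blind, and Theorem~\ref{thm:main} excludes this for almost all angles.

    Let now all cotangents equal $\kappa=1/n$ with $n\geq4$.
    The eigenvalues of $T_e$ are $2\kappa,-\kappa,-\kappa$.
    Put $\varepsilon=2\arctan\kappa-\arctan2\kappa$, so that $\tan\varepsilon=2\kappa^3/(1+3\kappa^2)$.
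    Then
    \begin{equation}
        \omega_{\mathbf j}=(2k-k')\arctan\kappa-k\varepsilon
    \end{equation}
    with integers $k,k'\geq0$ and $1\leq k+k'\leq n/2$, and $|\omega_{\mathbf j}|\leq1$.
    If $k'=2k$, then $|\omega_{\mathbf j}|\geq\varepsilon$.
    Otherwise the same bound follows from $(n/2+1)\varepsilon\leq(n+2)\kappa^3\leq\arctan\kappa$.
    Hence $\gamma_B\geq\sin\varepsilon\geq\kappa^3$.
\end{proof}

\section{Examples}\label{app:examples}

\begin{example}[A stall at large divergence]\label{ex:extensive}
    Let $c\geq2$ vertices of $\Gamma$ carry a cherry.
    Choose one cherry at each of them and group the cherries into $\lfloor c/2\rfloor$ pairs.
    Let $d_j$ be the observable of Eq.~\eqref{eq:four} for the pair $j$, scaled to the largest absolute value one, and put $q=p\prod_j(1+d_j)$.
    By the mixture in Appendix~\ref{app:independent}, cherries at different vertices are independent under $p$, and every $d_j$ has mean zero.
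    Hence $q$ is a distribution.
    The ratio $q/p$ lies in $N_\theta$, so all scores of the KL divergence vanish, while
    \begin{equation}
        D_{\mathrm{KL}}(q\|p)=\sum_j\bigl\langle(1+d_j)\log(1+d_j)\bigr\rangle.
    \end{equation}
    Every term is positive and depends only on the eight angles at its four leaves.
    If all leaves have the same two angles, then $d_j=(x_1-x_2)(x_3-x_4)$ in the bits of the pair, and the divergence is $\lfloor c/2\rfloor\delta^2\log2$, where $\delta$ is the probability that the two bits of a cherry differ.
\end{example}

\begin{example}[Blindness without leaves]\label{ex:bipartite}
    Let $k\geq2$, and let $\Gamma$ be the complete bipartite graph with $k$ vertices on one side and a set $I$ of $2^{k+1}$ vertices on the other.
    It has no leaves, so $N_\theta$ consists of the constants.
    The vector $c(z)$ takes at most $2^k$ values, hence $\dim V\leq2^k-1$.
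    Split $I$ into two halves.
    Each half supports a nonzero linear form that vanishes on $V$, and the product of the two forms is multilinear, even and invariant under $V$.
    By Lemma~\ref{lem:independent}, it gives a nonconstant blind observable.
    Neither a large minimum degree nor a large connectivity therefore implies completeness.
\end{example}

\end{document}
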